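# High-Accuracy Sampling on Nonnegatively Curved Manifolds with $\tilde O(\kappa d^{1/3})$ Gradient Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kinetic methods sample from Gibbs distributions on $\mathbb R^d$ with a number of gradient evaluations that is sublinear in the dimension and polylogarithmic in the accuracy. Whether this is possible on a general curved space has remained open. Existing gradient-based guarantees on manifolds are polynomial in $1/\epsilon$, or rely on oracles for sampling tilted heat kernels. In this work, we give a sampler that uses only gradients, geodesics and parallel transport. Consider a compact manifold with nonnegative sectional curvature and an $L$-smooth potential whose Gibbs distribution has log-Sobolev constant $\alpha$. From the uniform distribution, our sampler reaches total variation error $\epsilon$ with $\tilde O(\kappa d^{1/3})$ expected gradient evaluations, where $\kappa=L/\alpha$. From a warm start, nonnegative Ricci curvature and a Poincaré inequality give the same rate. The number of geodesic steps is also polylogarithmic in $1/\epsilon$. Neither count involves an upper curvature bound or the injectivity radius, and both results extend to every compact manifold with explicit dependence on the lower curvature bound.

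## 1 Introduction

Sampling from a density $\pi\propto e^{-f}$ on a Riemannian manifold is a basic task in Bayesian inference with orthogonality constraints, directional statistics and nonconvex optimization. The manifold is typically a sphere, a torus, a rotation group or a Grassmannian. Its geometry is known in advance, whereas evaluating $\nabla f$ may require a pass over a dataset. The number of gradient evaluations is therefore the main measure of cost.

In Euclidean space, this cost can be reduced by adding a velocity variable. Kinetic Langevin methods achieve dimension dependence $d^{1/3}$ (Shen & Lee, 2019), and rejection sampling makes the dependence on $1/\epsilon$ polylogarithmic (Chen et al., 2026a,b). Much less is known on manifolds. Langevin algorithms require $\mathrm{poly}(1/\epsilon)$ steps (Cheng et al., 2022; Li & Erdogdu, 2023; Kong & Tao, 2024). The Riemannian proximal sampler (Guan et al., 2025) needs few iterations, but each one must sample a Brownian increment and a heat kernel tilted by $e^{-f}$.

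Curvature obstructs the Euclidean arguments in two ways. First, a typical velocity has length $\sqrt d$, and comparing nearby trajectories produces curvature terms that are quadratic in the velocity. Second, the diffusion cannot in general be simulated exactly even when $f=0$. We avoid the first difficulty by working with the law of the position, and the second by using a process whose paths are piecewise geodesic.

**Our Contributions.**

- We introduce a kinetic geodesic walk that preserves the target up to an exponentially small error (Section 3.2).

- We prove that its KL divergence decays at the dimension-free rate $\alpha/\sqrt L$ under nonnegative sectional curvature (Theorem 4.3). The proof also covers the kinetic Langevin diffusion. From a warm start, a Ricci lower bound suffices (Theorem 4.4).

- We simulate the walk while evaluating the gradient at only a few of its vertices (Theorem 5.1). This step needs no curvature assumption.

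- Together, these results give a high-accuracy sampler with $\tilde O(\kappa d^{1/3})$ gradient evaluations (Corollary 5.2).

| | Space | Error | Cost |
|---|---|---|---|
| Cheng et al. (2022) | Bounded curvature | $W_1$ | $\mathrm{poly}(1/\epsilon)$ gradients |
| Li & Erdogdu (2023) | Products of spheres | KL | $\mathrm{poly}(1/\epsilon)$ gradients |
| Kong & Tao (2024) | Compact Lie groups | $W_2$ | $\mathrm{poly}(1/\epsilon)$ gradients |
| Guan et al. (2025) | Ricci lower bound | KL, TV | $\mathrm{polylog}(1/\epsilon)$ heat-kernel oracle calls |
| **Ours (uniform start)** | $\mathrm{Sec}\ge0$ | TV | $\tilde O(\kappa d^{1/3})$ gradients |
| **Ours (warm start)** | $\mathrm{Ric}\ge0$ | TV | $\tilde O(\kappa d^{1/3})$ gradients |

Table 1: Sampling guarantees on manifolds. Only the dependence on $\epsilon$ is shown for earlier works, whose assumptions on the target vary.

## 2 Related Works

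**Sampling on Manifolds.** Besides the works in Table 1, a recent preprint (arXiv:2612.42045) gives curvature-dependent mixing bounds for the Metropolized geodesic walk, which uses values of $f$. Capel et al. (2026) study log-Sobolev inequalities for Gibbs measures on manifolds and point out the difficulty of discretization. For Riemannian diffusion models, Liu & Huang (2026) take many geodesic steps per score evaluation and count the two costs separately. We use the same accounting.

**Hypocoercivity.** Quantitative $L^2$ convergence of kinetic dynamics is known in Euclidean space (Dolbeault et al., 2015; Cao et al., 2023) and on manifolds (Eberle & Lörler, 2024). Theorem 4.4 adapts the method of Dolbeault et al., with a shifted resolvent as in Fan et al. (2026), to our walk. For KL divergence, Lu (2026) treats convex potentials on $\mathbb R^d$ by adding to the entropy the time derivative of the squared Wasserstein distance to $\pi$. Theorem 4.3 builds on that argument. To handle nonconvex potentials, we replace this distance by the proximal envelope of the entropy (Jordan et al., 1998). We also prove the required transport inequality on curved spaces.

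**High-Accuracy Euclidean Samplers.** Our acceptance rule is the first-order rejection sampling of Chen et al. (2026a). Chen et al. (2026b) apply it to paths of the Euclidean kinetic diffusion and obtain dimension dependence $d^{1/3}$. Our likelihood estimator is a randomized multilevel estimator in the sense of Rhee & Glynn (2015). The walk uses the sign-flip mechanism of Livingstone & Zanella (2022) and is related to the velocity-jump samplers of Monmarché et al. (2023). For well-conditioned log-concave targets on $\mathbb R^d$ at constant accuracy, subpolynomial dependence on $d$ is now known (OpenAI, 2026). We do not claim that the exponent $1/3$ is optimal.

## 3 Problem Formulation: Sampling with Gradients and Geodesics

### 3.1 Target and Cost Model

Let $\mathcal M$ be a connected compact $d$-dimensional Riemannian manifold without boundary, and let $D$ be its diameter. The target $\pi$ has density proportional to $e^{-f}$ with respect to the volume measure. We write $\Pi$ for the law of $(X,V)$ when $X\sim\pi$ and $V$ is a standard Gaussian vector in $T_X\mathcal M$.

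**Assumption 3.1 (Smoothness).** The function $f$ is smooth, with $\|\nabla^2f\|_{\rm op}\le L$ and $|\nabla f|\le G$.

This assumption is in force throughout. One can always take $G=LD$, and $G$ enters our gradient bounds only through logarithms.

A *gradient evaluation* returns $\nabla f(x)$. A *geodesic step* computes $\exp_x(v)$ and parallel transports an orthonormal frame along this geodesic. The initial point is given. Drawing it from the uniform distribution requires no access to $f$.

### 3.2 The Kinetic Geodesic Walk

Fix a smooth odd function $\chi$ with $|\chi|\le\frac12$ and $0\le\chi'\le1$, such that $\chi(z)=z$ for $|z|\le\frac14$ and $\chi$ is constant on $[1,\infty)$. Given a friction $\gamma>0$ and a precision parameter $\ell\ge1$, set
$$\lambda=C_0\ell\Big(\gamma+\frac{G^2}{\gamma}\Big),\quad \rho=1-\frac\gamma\lambda,\quad \sigma=\sqrt{1-\rho^2},\quad \theta(x)=\frac{\nabla f(x)}{\lambda\sigma},\quad \eta=\frac\lambda\gamma e^{-\ell}.$$
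Here $C_0$ is a large universal constant. Since $\lambda\sigma^2\ge\gamma$, we have $|\theta|^2\le1/(C_0\ell)$.

Let $\mathsf p_\theta$ be the law with density $1-\chi(\langle\theta,\xi\rangle)$ relative to the standard Gaussian. To sample it, draw a Gaussian $g$, return $g$ with probability $\frac12(1-\chi(\langle\theta,g\rangle))$, and return $-g$ otherwise.

**Definition 3.2 (Kinetic geodesic walk).** Given $X_0$, let $V_0$ be standard Gaussian. Between the rings of an independent Poisson clock of rate $\lambda$, the pair $(X_t,V_t)$ follows the geodesic flow. At each ring,
$$V\leftarrow\rho V+\sigma\xi,\qquad \xi\sim\mathsf p_{\theta(X)}.$$

If $\chi$ were the identity, the mean acceleration would be exactly $-\gamma V-\nabla f$, and $\Pi$ would formally be invariant. The parameter $\eta$ bounds the effect of the truncation (Lemma E.2).

## 4 Convergence Rate of the Walk under Lower Curvature Bounds

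In this section, we study the walk without regard to the cost of simulating it.

**Assumption 4.1 (Curvature).** The sectional curvature is at least $-k$, where $k\ge0$. We write $\zeta=\sqrt kD\coth(\sqrt kD)$, with $\zeta=1$ when $k=0$.

Every compact manifold satisfies this for some $k$. One can take $k=0$ for spheres, flat tori, compact Lie groups with bi-invariant metrics, Grassmannians, Stiefel manifolds with the canonical metric, and their products.

**Assumption 4.2 (Log-Sobolev inequality).** For some $\alpha\in(0,L]$, every smooth density $q$ satisfies $2\alpha\,\mathrm{KL}(q\|\pi)\le\mathbb E_q|\nabla\log(q/\pi)|^2$.

The condition $\alpha\le L$ can always be arranged by increasing $L$.

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, let $\gamma=2\zeta\sqrt{L+kd}$ and suppose $\eta\le1$. If $X_0$ has a smooth positive density $q_0$, then*
$$\mathrm{KL}(\mathrm{Law}(X_T,V_T)\|\Pi)\le\underbrace{2e^{-\alpha T/(648\gamma)}\,\mathrm{KL}(q_0\|\pi)}_{\text{Initialization error}}+\underbrace{C\gamma^2\eta/\alpha}_{\text{Truncation error}}.$$
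*For uniform $q_0$, we have $\mathrm{KL}(q_0\|\pi)\le2Ld/\alpha$.*

When $k=0$, the relaxation time is $O(\sqrt L/\alpha)$ and contains no geometric constant. Appendix A outlines the argument, and Appendix B gives the proof. Appendix B also shows that the kinetic Langevin diffusion satisfies the same bound without the truncation error.

For a warm start, both assumptions can be weakened.

**Theorem 4.4.** *Suppose that $\mathrm{Ric}\ge-K$ with $K\ge0$, and that $\alpha\,\mathrm{Var}_\pi(\varphi)\le\mathbb E_\pi|\nabla\varphi|^2$ for all smooth $\varphi$, where $\alpha\in(0,L]$. Let $\gamma=2\sqrt{L+K}$ and $T\ge\gamma/\alpha$. If $\mathrm{Law}(X_0)\le\beta\pi$, then*
$$\mathrm{TV}(\mathrm{Law}(X_T),\pi)\lesssim\sqrt\beta\,e^{-c\alpha T/\gamma}+\beta\gamma T\sqrt\eta.$$

The proof is in Appendix C.

## 5 Simulation with Few Gradient Evaluations

A direct simulation evaluates the gradient at every ring. Instead, we freeze the gradient over a block of rings and correct the whole block by rejection.

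We identify the tangent spaces along a path with $\mathbb R^d$ through the parallel frame. Number the rings of a block $0,\dots,n-1$. Let $v_{-1}$ be the incoming velocity, $F_j$ the gradient at ring $j$, and $\theta_j=F_j/(\lambda\sigma)$.

**Block length.** We choose the largest $n$, at most $\lambda/\gamma$ and at most the number of remaining rings, such that
$$\Big(\frac n\lambda\Big)^3R_n^2\le\frac{c_0\gamma}{L^2\ell^3},\qquad R_n:=|v_{-1}|+\frac n\lambda|F_0|+\sqrt{d+\ell}.\tag{1}$$
Here $c_0$ is a small universal constant. If no positive integer qualifies, we take $n=1$.

**Likelihood ratio.** The proposal draws $\xi_0,\dots,\xi_{n-1}$ independently from $\mathsf p_{\theta_0}$. With $g=\log(1-\chi)$, the log-likelihood ratio of the true block to the proposal is
$$\Lambda=\sum_{j<n}\big[g(\langle\theta_j,\xi_j\rangle)-g(\langle\theta_0,\xi_j\rangle)\big]=\sum_{j<n}\big[\langle\theta_j-\theta_0,s_j\rangle+r_j\big],$$
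where $s_j=g'(\langle\theta_0,\xi_j\rangle)\xi_j$ and $r_j$ is the Taylor remainder.

For $i\ge1$, let $[i]$ be the largest power of two dividing $i$. Deleting the lowest nonzero binary digit of $j$ repeatedly visits exactly the positive integers $i$ with $i\le j<i+[i]$. Telescoping $\theta_j-\theta_0$ along this chain gives
$$\Lambda=\sum_{i=1}^{n-1}a_i+\sum_{j=0}^{n-1}r_j,\qquad a_i:=\Big\langle\theta_i-\theta_{i-[i]},\sum_{i\le j<\min(n,\,i+[i])}s_j\Big\rangle.$$
Draw $I\in\{1,\dots,n-1\}$ with probabilities $p_i\propto[i]^{3/2}$, and draw $J$ uniformly from $\{0,\dots,n-1\}$. Then
$$\hat\Lambda=a_I/p_I+n\,r_J\tag{2}$$
is an unbiased estimate of $\Lambda$ that costs three gradient evaluations. For $n=1$, we set $\hat\Lambda=\Lambda=0$.

---
**Algorithm 1: Blockwise simulation of the walk.**

**Require:** $\gamma,\ell,T,X_0$.

1. Draw $V_0$ and the ring times in $[0,T]$. Follow the geodesic to the first ring, or to time $T$ if there is none.
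2. While unprocessed rings remain:
   - (a) Evaluate $F_0$ and choose $n$ by (1).
   - (b) Draw a proposal and compute its path with $n$ geodesic steps, ending at the next ring or at time $T$.
   - (c) Draw $N\sim\mathrm{Poisson}(2)$ and independent copies $\hat\Lambda_1,\dots,\hat\Lambda_N$ of (2). Clip each to $[-1,1]$.
   - (d) Accept the block with probability $\prod_{i\le N}\frac{1+\hat\Lambda_i}2$. Otherwise return to (b).
3. Output the position $\hat X_T$ at time $T$.
---

**Theorem 5.1.** *Let $T\ge1/\gamma$ and $\eta\le(1+\lambda T)^{-6}$. Suppose that the walk satisfies $\int_0^T\mathbb E|V_t|^2dt\lesssim T(d+\ell)$. Then*
$$\mathrm{TV}(\mathrm{Law}(\hat X_T),\mathrm{Law}(X_T))\lesssim\lambda T\sqrt\eta.$$
*In expectation, Algorithm 1 uses $O(\lambda T)$ geodesic steps and*
$$O\Big(\gamma T+\ell T\big(L^2(d+\ell)/\gamma\big)^{1/3}\Big)$$
*gradient evaluations.*

Combining this with Section 4 gives our main result. Both statements are proved in Appendix D.

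**Corollary 5.2.** *Let $\epsilon\in(0,1)$. Consider either the setting of Theorem 4.3, with uniform $X_0$ and $\beta:=1$, or the setting of Theorem 4.4. For a sufficiently large universal $C$, choose*
$$\ell=C\log\frac{\beta d(\gamma^2+G^2)}{\alpha\epsilon},\qquad T=\frac{\gamma\ell}{\alpha}.$$
*Then $\mathrm{TV}(\mathrm{Law}(\hat X_T),\pi)\le\epsilon$. The expected numbers of gradient evaluations and geodesic steps are*
$$N_{\rm grad}=O\Big(\frac{\ell^2(\gamma^2L^2(d+\ell))^{1/3}+\ell\gamma^2}{\alpha}\Big),\qquad N_{\rm geo}=O\Big(\frac{\ell^2(\gamma^2+G^2)}\alpha\Big).$$
*In particular, if $k=0$ in the first setting or $K=0$ in the second, then $N_{\rm grad}=O(\kappa d^{1/3}\ell^{7/3})$.*

**Remark on the two costs.** The gradient bound improves on direct simulation when $G^2\gg Ld^{1/3}$. For comparison, $\mathbb E_\pi|\nabla f|^2=\mathbb E_\pi\Delta f$, which is of order $Ld$ for a target concentrated near a well-conditioned minimum. In that regime, Algorithm 1 takes many geodesic steps per gradient evaluation.

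## 6 Conclusion

We showed that high-accuracy sampling with $d^{1/3}$ dimension dependence is possible on curved spaces, using only gradients and geodesics. The guarantees require only lower curvature bounds.

Three questions remain. First, we do not know whether a Ricci lower bound gives the same rate without a warm start. Second, smaller dimension exponents may be attainable, as they are in Euclidean space. Finally, our proofs use compactness, and it would be useful to extend them to noncompact manifolds and manifolds with boundary.

# Appendix

## Notations

The symbols $C,c$ and $\lesssim$ refer to universal constants. Integrals over $\mathcal M$ are with respect to volume unless a measure is shown. For symmetric tensors, $A:B=\operatorname{tr}(AB)$.

We write $q_t$ for the density of $X_t$, and $u_t(x)$ and $\Theta_t(x)$ for the mean and covariance of $V_t$ given $X_t=x$. We split the entropy as
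$$H=\mathrm{KL}(\mathrm{Law}(X_t,V_t)\|\Pi)=H_x+H_v,\qquad H_x=\mathrm{KL}(q_t\|\pi).$$
Let $b(\Theta)=\operatorname{tr}\Theta-d-\log\det\Theta$. Since Gaussians maximize entropy for a given covariance,
$$\int\big(|u_t|^2+b(\Theta_t)\big)q_t\le2H_v.\tag{3}$$

## A Overview of the Analysis

The jumps dissipate $H_v$ at rate proportional to $\gamma$, but they do not act on $H_x$. To recover $H_x$, we study
$$m(t)=\min_p\Big\{\tfrac12W_2^2(q_t,p)+s\,\mathrm{KL}(p\|\pi)\Big\},\qquad s=\zeta^2/\gamma^2.\tag{4}$$
Up to truncation errors, we show that $m''\le-c\alpha sH_x+C\zeta^2H_v$. Adding a small multiple of $m'$ to $H$ then gives a quantity that decays exponentially. This calculation needs upper bounds on the Hessian of the squared distance and on the Jacobian of the exponential map. Both follow from a lower curvature bound.

For the simulation, the gradient changes in the parallel frame at speed at most $L|V|\approx L\sqrt d$, whatever the curvature. A block of duration $\tau$ therefore has a log-likelihood ratio of size about $L\sqrt{d\tau^3/\gamma}$. This is of constant order for $\tau\approx(\gamma/(L^2d))^{1/3}$.

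## B Proof of Theorem 4.3

### B.1 A Transport Inequality

We use the following results of McCann (2001) and Cordero-Erausquin et al. (2001, Sections 3 and 4). For probability densities $q,p$ on $\mathcal M$, the optimal transport map is $\mathsf T(x)=\exp_x(-\nabla\psi(x))$, where $\psi$ is semiconcave and $|\nabla\psi(x)|=\operatorname{dist}(x,\mathsf T(x))$. For $q$-almost every $x$, the Alexandrov Hessian $S$ of $\psi$ exists, $\mathsf T(x)$ is outside the cut locus of $x$, and
$$S\preceq B,\qquad q(x)=p(\mathsf T(x))\,\mathcal J(x),\qquad\mathcal J=\det Y\,\det(B-S).$$
Here $B$ is the Hessian of $\frac12\operatorname{dist}^2(\cdot,\mathsf T(x))$ at $x$, and $Y$ is the differential of $\exp_x$ at $-\nabla\psi(x)$.

**Lemma B.1.** *Let $q$ be smooth and positive, let $\mathrm{KL}(p\|\pi)<\infty$, and let $\Theta$ be a smooth positive definite tensor field. Then*
$$-\int\langle\nabla\psi,\,q\nabla f+\operatorname{div}(q\Theta)\rangle\le\mathrm{KL}(p\|\pi)-\mathrm{KL}(q\|\pi)+\Big(\frac L2+kd\Big)W_2^2(q,p)+\zeta^2\int b(\Theta)q.$$

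*Proof.* We begin with a scalar inequality. Write $b_1(\vartheta)=\vartheta-1-\log\vartheta$. For $\vartheta>0$, $a\ge1$ and $z<a$, we claim that
$$\vartheta z+\log(1-z/a)\le a-1+a^2b_1(\vartheta).\tag{5}$$
Applying $\log x\le x-1$ to $x=\vartheta(1-y)$ gives $\vartheta y+\log(1-y)\le b_1(\vartheta)$ for $y<1$. If $z\le0$, take $y=z$ and use $\log(1-z/a)\le\log(1-z)$. If $0<z<a$, take $y=z/a^2$, multiply by $a^2$, and use
$$\log(1-z/a)-a^2\log(1-z/a^2)=\sum_{n\ge1}\frac{(z/a)^n}n(a^{2-n}-1)\le a-1.$$
This proves (5).

Now fix $x$. Put $r=|\nabla\psi(x)|$, $\varrho=\sqrt k\,r$ and $a=\varrho\coth\varrho\in[1,\zeta]$. Hessian comparison gives $B\preceq aI$, and Bishop's comparison gives $\det Y\le(\sinh\varrho/\varrho)^d$. If $S_i$ are the eigenvalues of $S$, it follows that
$$\log\mathcal J\le d\log\cosh\varrho+\sum_i\log(1-S_i/a).$$
Apply (5) in an eigenbasis of $S$, with $z=S_i$ and $\vartheta=\Theta_{ii}$. Hadamard's inequality gives $\sum_ib_1(\Theta_{ii})\le b(\Theta)$. Also, $\log\cosh\varrho+a-1\le\varrho^2/2+\varrho^2/3$. Hence
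$$\Theta:S\le-\log\mathcal J+kd\,r^2+\zeta^2b(\Theta).\tag{6}$$

The singular part of the distributional Hessian of a semiconcave function is negative semidefinite, so
$$-\int\langle\nabla\psi,\operatorname{div}(q\Theta)\rangle\le\int(\Theta:S)\,q.\tag{7}$$
Finally, the Jacobian equation and the smoothness of $f$ give
$$\mathrm{KL}(q\|\pi)-\mathrm{KL}(p\|\pi)=\int(\log\mathcal J+f-f\circ\mathsf T)q\le\int\Big(\log\mathcal J+\langle\nabla f,\nabla\psi\rangle+\frac L2r^2\Big)q.$$
Combining this with (6), (7) and $\int r^2q=W_2^2(q,p)$ proves the lemma. ∎

### B.2 Properties of the Proximal Envelope

Fix $t>0$. The minimum in (4) is attained, by weak compactness and lower semicontinuity. Let $p$ be a minimizer, and write $W=W_2(q_t,p)$ and $\mathcal D=H_x-\mathrm{KL}(p\|\pi)$. We claim that
$$W^2\le2s\mathcal D,\qquad\tfrac12\alpha sH_x\le\mathcal D\le H_x.\tag{8}$$
The first inequality follows by using $q_t$ as a competitor in (4), and $\mathcal D\le H_x$ is immediate.

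For the remaining inequality, let $\nu_\tau$ solve $\partial_\tau\nu=\operatorname{div}(\nu\nabla\log(\nu/\pi))$ with $\nu_0=q_t$. Then
$$W_2^2(q_t,\nu_s)\le s\int_0^s\mathbb E_{\nu_\tau}|\nabla\log(\nu_\tau/\pi)|^2d\tau=s\big(H_x-\mathrm{KL}(\nu_s\|\pi)\big).$$
Assumption 4.2 gives $\mathrm{KL}(\nu_s\|\pi)\le e^{-2\alpha s}H_x$. Using $\nu_s$ as a competitor, we obtain $\mathrm{KL}(p\|\pi)\le\frac12(1+e^{-2\alpha s})H_x$. Since $s=1/(4L+4kd)$, we have $2\alpha s\le1$, and (8) follows.

### B.3 The Second Derivative of the Envelope

By Lemma E.1, $q_t$, $u_t$ and $\Theta_t$ are smooth in $(t,x)$, with $q_t>0$ and $\Theta_t\succ0$. By Lemma E.4, the flow of $u$ transports $q_t$ to $q_{t+\tau}$. This flow sends $x$ to
$$\exp_x\big(\tau u_t+\tfrac12\tau^2\mathsf a_t+O(|\tau|^3)\big),\qquad\mathsf a_t=\partial_tu_t+\nabla_{u_t}u_t.$$

Let $\mathsf T=\exp(-\nabla\psi)$ be the optimal map from $q_t$ to $p$. Hessian comparison holds across the cut locus in the barrier sense. Thus, for almost every $x$ and every $y\in T_x\mathcal M$,
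$$\tfrac12\operatorname{dist}^2(\exp_xy,\mathsf T(x))\le\tfrac12\operatorname{dist}^2(x,\mathsf T(x))+\langle\nabla\psi(x),y\rangle+\tfrac\zeta2|y|^2.$$
Keeping $p$ as a competitor at time $t+\tau$ gives
$$m(t+\tau)\le m(t)+\tau m_1+\tfrac12\tau^2m_2+O(|\tau|^3),\tag{9}$$
where
$$m_1=\int\langle\nabla\psi,u_t\rangle q_t,\qquad m_2=\int\big(\langle\nabla\psi,\mathsf a_t\rangle+\zeta|u_t|^2\big)q_t.$$
The remainder is locally uniform in $t$, because $|\nabla\psi|\le D$.

Substitute the formula for $\mathsf a_t$ from Lemma E.4. Lemma B.1, Lemma E.2 and (3) then give
$$m_2\le-\gamma m_1-\mathcal D+\Big(\frac L2+kd\Big)W^2+2\zeta^2H_v+\gamma\sqrt\eta\,W.$$
By (8), $(L/2+kd)W^2\le\mathcal D/2$ and $\gamma W\le\zeta\sqrt{2\mathcal D}$. Together with (3), the latter bound implies
$$\gamma|m_1|\le2\zeta\sqrt{\mathcal DH_v}\le\frac{\mathcal D}8+8\zeta^2H_v,\qquad\gamma\sqrt\eta\,W\le\frac{\mathcal D}8+4\zeta^2\eta.\tag{10}$$
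Using the lower bound on $\mathcal D$ in (8), we conclude that
$$m_2\le\zeta^2\Big(-\frac\alpha{8\gamma^2}H_x+10H_v+4\eta\Big).\tag{11}$$

By (9), $m$ is locally Lipschitz and $m'=m_1$ almost everywhere. The right side of (11) is continuous in $t$. Adding (9) for $\tau$ and $-\tau$ therefore shows that it bounds $m''$ in the sense of distributions.

### B.4 Combining the Results

Define $\mathcal L=H+\gamma m'/(80\zeta^2)$. By (10) and $\mathcal D\le H_x$, we have $|\mathcal L-H|\le H/80$. Lemma E.3 and (11) give, in the sense of distributions,
$$\mathcal L'\le-\frac\gamma8H_v-\frac\alpha{640\gamma}H_x+2\gamma\eta\le-\frac\alpha{648\gamma}\mathcal L+2\gamma\eta.$$
Grönwall's inequality applies between almost every pair of times, and the continuity of $H$ gives the stated bound. The claim for uniform $q_0$ is Lemma E.5. ∎

**The diffusion.** Consider $dX=V\,dt$ and $DV=-(\gamma V+\nabla f)\,dt+\sqrt{2\gamma}\,dB$, where $D$ is the covariant differential, with the same initial law. Its noise is additive in the parallel frame, so the regularity argument of Lemma E.1 applies. Lemma E.4 holds with $\omega=1$, and the Gaussian log-Sobolev inequality gives $H'\le-2\gamma H_v$. The proof above therefore applies with $\eta=0$.

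## C Proof of Theorem 4.4

We may assume $\gamma T\sqrt\eta\le1$, since otherwise the claim is trivial. Let $h_0\le\beta$ be the density of $X_0$ relative to $\pi$, and let $\mathsf L=\Delta-\langle\nabla f,\nabla\rangle$. By replacing $h_0$ with $e^{\tau\mathsf L}h_0$ and letting $\tau\to0$, we may assume that $h_0$ is smooth and positive.

We use the decomposition $\mathcal A^*=\mathcal G+\delta$ of the forward operator from Appendix E. Let $h_t$ be the density of the walk relative to $\Pi$, and put $y_t=e^{t\mathcal G}h_0-1$. Since $\mathcal G$ is a Markov generator, $|y_t|\le\beta$. Duhamel's formula, the $L^1$ contractivity of $e^{t\mathcal A^*}$ and Lemma E.2 give
$$\|h_t-1-y_t\|_{L^1(\Pi)}\le\beta\gamma\eta t.\tag{12}$$
In particular, $(\int y_t\,d\Pi)^2\le\beta^2\eta$ for $t\le T$.

In the rest of this section, norms are in $L^2(\Pi)$. Let $\bar y$, $j$ and $\Sigma$ be the Gaussian averages over $v$ of $y$, $vy$ and $(v\otimes v-I)y$. With $y^\perp=y-\bar y$, we have $\|j\|\le\|y^\perp\|$ and $\|\Sigma\|\le\sqrt2\|y^\perp\|$.

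In the notation of Appendix E, identity (15) gives
$$\frac d{dt}\|y\|^2=-\lambda\,\mathbb E\big[w\,(y(x,v)-y(x,v'))^2\big]-\int\delta y^2d\Pi\le-\gamma\|y^\perp\|^2+\beta^2\gamma\eta.$$
Here we used $w\ge\frac12$ and the spectral gap $1-\rho$ of the Gaussian kernel $v\mapsto v'$.

Next, test $\partial_ty=\mathcal A^*y-\delta y$ against functions of $x$, and against $\langle Z(x),v\rangle$ for a fixed vector field $Z$. By (16) and Lemma E.2, $\|\partial_t\bar y-\nabla^*j\|\le\beta\gamma\eta$, where $\nabla^*$ is the adjoint of $\nabla$ in $L^2(\pi)$, and
$$\int\langle Z,\partial_tj\rangle d\pi\le\int\big(\Sigma:\nabla Z-\bar y\,\nabla^*Z-\gamma\langle Z,j\rangle\big)d\pi+2\beta\gamma\eta\|Z\|.$$

Set $\varphi=(\gamma^2-\mathsf L)^{-1}\bar y$, and define
$$\mathcal C=\int\langle\nabla\varphi,j\rangle d\pi,\qquad E=-\int\bar y\,\mathsf L\varphi\,d\pi=\|\mathsf L\varphi\|^2+\gamma^2\|\nabla\varphi\|^2.$$
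The spectral theorem and the Poincaré inequality give $\frac\alpha{2\gamma^2}\mathrm{Var}_\pi(\bar y)\le E\le\|\bar y\|^2$. Bochner's formula gives
$$\|\nabla^2\varphi\|^2=\|\mathsf L\varphi\|^2-\int(\mathrm{Ric}+\nabla^2f)(\nabla\varphi,\nabla\varphi)\,d\pi\le E.$$
The operators $\nabla(\gamma^2-\mathsf L)^{-1}\nabla^*$ and $\gamma\nabla(\gamma^2-\mathsf L)^{-1}$ are contractions. Taking $Z=\nabla\varphi$, we obtain
$$\mathcal C'\le\|y^\perp\|^2-E+(1+\sqrt2)\sqrt E\,\|y^\perp\|+C\beta^2\eta\le-\frac E2+4\|y^\perp\|^2+C\beta^2\eta.$$

The function $\mathcal L=\|y\|^2+\gamma\mathcal C/8$ differs from $\|y\|^2$ by at most $\|y\|^2/16$. The preceding estimates show that $\mathcal L'\le-c\alpha\mathcal L/\gamma+C\beta^2\gamma\eta$. Since $\|y_0\|^2\le\beta$,
$$\|y_T\|^2\lesssim\beta e^{-c\alpha T/\gamma}+\beta^2\gamma^2\eta/\alpha.$$
The theorem follows from (12) and $\gamma/\sqrt\alpha\le\gamma T$. ∎

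## D Proof of Theorem 5.1

We condition on the ring times. Except with probability $\lambda Te^{-\ell}$, consecutive rings in $[0,T]$ are at most $\ell/\lambda$ apart. We assume this in Sections D.1 and D.2.

### D.1 The Error in One Block

Fix the state at the start of a block. Let $P$ and $Q$ be the true and proposed laws of $(\xi_j)_{j<n}$, and let $v_j$ be the velocity after ring $j$. Note that $\theta_j$ depends only on $\xi_0,\dots,\xi_{j-1}$.

Under $Q$, the vectors $\xi_j$ are independent, and each is a standard Gaussian up to sign. Hence they are sub-Gaussian with a universal constant. The same holds for $s_j$, because $|g'|\le2$. Moreover, $s_j$ is centered: its mean is the Gaussian average of the odd function $-\chi'(\langle\theta_0,\xi\rangle)\xi$.

Let $\bar v_j=\mathbb E_Qv_j$. With $\omega\in[\frac12,1]$ as in Lemma E.2,
$$\bar v_j=v_{-1}-t_j(\gamma v_{-1}+\omega F_0),\qquad t_j=(1-\rho^{j+1})/\gamma.\tag{13}$$
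In particular, $|\bar v_j|\le|v_{-1}|+n|F_0|/\lambda$.

Let $\mathcal E$ be the event that, for all $i$ and $j$,
$$|v_j-\bar v_j|\le C\sqrt{d+\ell},\qquad|a_i|\le C|\theta_i-\theta_{i-[i]}|\sqrt{[i]\,\ell},\qquad|r_j|\le C\ell\,|\theta_j-\theta_0|^2.$$
Each of these inequalities fails with $Q$-probability at most $e^{-\ell}$:

- The vector $v_j-\bar v_j$ is sub-Gaussian, since $\sigma^2\sum_i\rho^{2i}\le1$.
- The sum of the $s_j$ in $a_i$ is independent of $\theta_i-\theta_{i-[i]}$.
- We have $|r_j|\le C\langle\theta_j-\theta_0,\xi_j\rangle^2$, and $\xi_j$ is independent of $\theta_j$.

Since $n\le\lambda/\gamma$, we obtain $Q(\mathcal E^c)\le3\eta$.

For $n=1$, we have $P=Q$ and the simulation is exact. Suppose that $n\ge2$. Whenever $v_j$ satisfies its bound in $\mathcal E$, Assumption 3.1 gives
$$|\theta_{j+1}-\theta_j|\le A:=\frac{CL\ell R_n}{\lambda\sqrt{\lambda\gamma}}.$$
By (1), $A^2n^3\ell\le Cc_0$. Also, $\sum_{i<n}[i]^{3/2}\le n\sum_{2^r<n}2^{r/2}\le4n^{3/2}$. Thus, on $\mathcal E$, every possible value of the estimator satisfies
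$$|\hat\Lambda|\le CAn^{3/2}\sqrt\ell+CA^2n^3\ell\le1,$$
provided that $c_0$ is small enough. In particular, $|\Lambda|\le1$ on $\mathcal E$.

To bound $P(\mathcal E^c)$, stop after the first ring at which the velocity bound fails, or after ring $n-1$ if it never fails. The event $\mathcal E^c$ is determined at this stopping time. Up to that time, the $j$th factor of the likelihood ratio has conditional second moment at most $1+2|\theta_j-\theta_0|^2\le1+2A^2n^2$. The stopped likelihood ratio therefore has second moment at most $e$. By Cauchy–Schwarz, $P(\mathcal E^c)\le\sqrt{3e\eta}$.

Let $\bar\Lambda\in[-1,1]$ be the mean of the clipped estimator given the proposal. The Poisson generating function shows that the acceptance probability is $e^{\bar\Lambda-1}\ge e^{-2}$. Hence the accepted block has law proportional to $e^{\bar\Lambda}Q$. This measure agrees with $P$ on $\mathcal E$, so the accepted law is within $C\sqrt\eta$ of $P$ in total variation.

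Whatever the state and the ring times, a block costs $O(1)$ gradient evaluations and $O(n)$ geodesic steps in expectation.

### D.2 The Number of Blocks

We first apply rule (1) to the exact walk. Consider one block and put $\tau=n/\lambda$.

Since $n\le\lambda/\gamma$, the increments of $t_{-1}=0,t_0,\dots,t_{n-1}$ lie in $[1/(4\lambda),1/\lambda]$. Their empirical variance is therefore at least $c\tau^2$. By (13), $\sum_{j=-1}^{n-1}|\bar v_j|^2\gtrsim n\tau^2|\gamma v_{-1}+\omega F_0|^2$. The triangle inequality and $\gamma\tau\le1$ then give
$$\sum_{j=-1}^{n-1}|\bar v_j|^2\gtrsim n\big(|v_{-1}|+\tau|F_0|\big)^2.$$
We also have $P(\mathcal E)\ge e^{-1}Q(\mathcal E)\ge c$, and on $\mathcal E$ each $v_j$ is within $C\sqrt{d+\ell}$ of $\bar v_j$. Consequently,
$$nR_n^2\lesssim\mathbb E_P\sum_{j=-1}^{n-1}|v_j|^2+n(d+\ell).$$

Sum this over all blocks except the last. Each velocity on the right is the velocity just before a ring in $[0,T]$, and is counted at most twice. Averaging over the clock and using the Poisson compensation formula,
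$$\mathbb E\sum_{\text{blocks}}\tau R_n^2\lesssim\int_0^T\mathbb E|V_t|^2dt+T(d+\ell)\lesssim T(d+\ell).\tag{14}$$

The expected number of blocks with $n=\lfloor\lambda/\gamma\rfloor$ is at most $2\gamma T$. In every other block except the last, $n+1$ violates (1). Since $n+1\le2n$ and $R_n^2\ge d+\ell$, such a block satisfies
$$1\lesssim\ell\Big(\frac{L^2}\gamma\Big)^{1/3}\tau R_n^{2/3}\le\ell\Big(\frac{L^2}\gamma\Big)^{1/3}\frac{\tau R_n^2}{(d+\ell)^{2/3}}.$$
By (14), the expected number of blocks is $O\big(\gamma T+\ell T(L^2(d+\ell)/\gamma)^{1/3}\big)$.

### D.3 Combining the Results

Couple Algorithm 1 and the exact walk block by block, using the same clock. There are no more blocks than rings. By Section D.1, the probability of a long gap or a failed coupling is $O(\lambda T\sqrt\eta)$. This proves the total variation bound.

By Cauchy–Schwarz, this exceptional event contributes $O((\lambda T)^{3/2}\eta^{1/4})=O(1)$ to the expected number of blocks of the algorithm. Section D.2 and the cost per block now give both cost bounds. ∎

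### D.4 Proof of Corollary 5.2

Let $\Xi=\beta d(\gamma^2+G^2)/(\alpha\epsilon)\ge4$. Our choices give
$$\lambda T=C_0\ell^2(\gamma^2+G^2)/\alpha\le C_0\ell^2\Xi,\qquad\eta\le C_0\ell\,\Xi\,e^{-\ell}.$$
For $\ell=C\log\Xi$ with $C$ large, we have $\eta\le(1+\lambda T)^{-6}$. The errors in Theorem 5.1 and in Theorem 4.3 or 4.4 then sum to at most $\epsilon$, where we use Pinsker's inequality for Theorem 4.3.

It remains to check the kinetic energy condition. For the uniform start, $H(0)\le2Ld/\alpha\le\gamma Td$. For the warm start, $H(0)\le\log\beta\le\gamma T\ell$. In both cases, Lemma E.3 gives $\int_0^T\mathbb E|V_t|^2dt\lesssim T(d+\ell)$. A nonsmooth warm start is handled by the approximation in Appendix C and Fatou's lemma. Substituting $T=\gamma\ell/\alpha$ in Theorem 5.1 completes the proof. ∎

## E Useful Lemmas

In this section, $X_0$ has a smooth positive density. No curvature assumption is used.

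Given $x$, let $v$ and $\xi$ be independent standard Gaussians in $T_x\mathcal M$. In unconditional expectations, $x\sim\pi$. Set
$$v'=\rho v+\sigma\xi,\qquad z=\langle\theta(x),\xi\rangle,\qquad w=1-\chi(z)\in[\tfrac12,\tfrac32].$$
Then $\lambda\mathbb E[z\mid x,v']=\langle\nabla f,v'\rangle$. Define
$$\delta(x,v')=\lambda\,\mathbb E[z-\chi(z)\mid x,v'],\qquad\omega(x)=\mathbb E[\chi'(z)\mid x].$$

Let $\mathcal A$ be the generator of the walk, and $\mathsf X$ that of the geodesic flow. The geodesic flow preserves $|v|$ and the Liouville measure. Hence the density $h_t$ of the walk relative to $\Pi$ satisfies, at $(x,v')$,
$$\partial_th=\mathcal A^*h=-\mathsf Xh+\langle\nabla f,v'\rangle h+\lambda\big(\mathbb E[w\,h(x,v)\mid x,v']-h\big).$$
We can write $\mathcal A^*=\mathcal G+\delta$, where
$$\mathcal Gh=-\mathsf Xh+\lambda\,\mathbb E\big[w\,(h(x,v)-h(x,v'))\mid x,v'\big]$$
is a Markov generator. Since $\mathcal A^*$ conserves mass,
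$$\int\mathcal G\varphi\,d\Pi=-\int\delta\varphi\,d\Pi.\tag{15}$$

**Lemma E.1 (Regularity).** *On bounded time intervals, $h_t$ is bounded above and below by positive constants. Both $h_t$ and $e^{t\mathcal G}h_0$ are smooth, and each of their derivatives grows at most exponentially in the speed.*

The constants in this lemma may depend on all parameters. It serves only to justify differentiation and integration by parts under Gaussian integrals.

*Proof.* Let $Z_t$ follow geodesics backward and, at rate $\lambda$, replace its velocity $v'$ by a draw of $v$ given $v'$. Expanding the forward equation in the number of jumps gives
$$e^{-f}h_t=\mathbb E\Big[(e^{-f}h_0)(Z_t)\prod_iw_i\Big],$$
with one weight for each jump. This proves the upper and lower bounds. The same formula, with the extra factor $\exp(-\int_0^t\delta(Z_\tau)d\tau)$, represents $e^{-f}e^{t\mathcal G}h_0$.

Lift $Z_t$ to the compact orthonormal frame bundle. The frame solves an ordinary differential equation with smooth coefficients that is linear in the velocity. By Grönwall's inequality, each derivative of the integrand with respect to the initial state is at most exponential in the maximal speed and the number of jumps. The maximal speed is at most the initial speed plus a compound Poisson sum of Gaussian norms, which has all exponential moments. We may therefore differentiate under the expectation. Time derivatives follow from the equation. ∎

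**Lemma E.2 (Truncation error).** *We have $\omega\in[\frac12,1]$ and $|(1-\omega)\nabla f|\le\gamma\eta$. Moreover, $\|\delta\|_{L^2(\Pi)}\le\gamma\eta$ and $\int\delta h_t\,d\Pi\le\frac\gamma4H_v+\gamma\eta$.*

*Proof.* Recall that $|\theta|^2\le1/(C_0\ell)$, $G\le\lambda$ and $\gamma\eta=\lambda e^{-\ell}$. The first two claims follow from $0\le1-\omega\le\mathbb P(|z|>\frac14\mid x)\le e^{-\ell}$.

Put $y=\langle\nabla f,v'\rangle$. Given $(x,v')$, the variable $z$ is Gaussian with mean $y/\lambda$ and variance at most $1/(C_0\ell)$. When $|y|\le\lambda/8$, we use $|z-\chi(z)|\le|z|1_{|z|>1/4}$. Otherwise we use $|\delta|\le|y|+\lambda/2$. This gives
$$|\delta|\le\tfrac14\lambda e^{-\ell}+U,\qquad U:=5|y|\,1_{|y|>\lambda/8}.$$

Under $\Pi$, given $x$, we can write $y=|\nabla f|\,g$ with $g$ a standard normal variable. On the event $U>0$,
$$|g|>\frac\lambda{8G}\ge\max\Big\{\frac{C_0\ell}4,\frac{C_0G}{8\gamma}\Big\}.$$
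For large $C_0$, this implies $4U/\gamma\le g^2/8$. Gaussian tail bounds now give $\|U\|_{L^2(\Pi)}\le\frac12\lambda e^{-\ell}$ and $\mathbb E[e^{4U/\gamma}\mid x]\le1+e^{-\ell}$. The Donsker–Varadhan inequality, applied conditionally on $x$, yields $\int Uh_t\,d\Pi\le\frac\gamma4(H_v+e^{-\ell})$. The remaining claims follow. ∎

**Lemma E.3 (Dissipation).** *We have $H'\le-\frac\gamma4H_v+\gamma\eta$. If $\eta\le1$, then $\int_0^T\mathbb E|V_t|^2dt\lesssim dT+H(0)/\gamma$.*

*Proof.* Write $a=h_t(x,v)$ and $a'=h_t(x,v')$. The forward equation and (15) give
$$H'=-\lambda\,\mathbb E\big[w\,(a\log(a/a')-a+a')\big]+\int\delta h_t\,d\Pi.$$
The factor multiplying $w$ is nonnegative, and $w\ge\frac12$.

Let $\mathsf K$ be the Gaussian kernel $v\mapsto v'$. For fixed $x$, Gibbs' inequality and the Gaussian log-Sobolev inequality give
$$\mathbb E[a\log(a/a')-a+a'\mid x]\ge\mathrm{Ent}(h_t)-\mathrm{Ent}(\mathsf Kh_t)\ge(1-\rho^2)\,\mathrm{Ent}(h_t),$$
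where entropies are taken in the velocity variable. The average of $\mathrm{Ent}(h_t)$ over $\pi$ is $H_v$, and $\lambda(1-\rho^2)\ge\gamma$. Together with Lemma E.2, this proves the first claim.

Integrating it gives $\int_0^TH_v\,dt\le4H(0)/\gamma+4\eta T$. The second claim follows from the Donsker–Varadhan bound $\mathbb E|V_t|^2\le4H_v+2d$. ∎

**Lemma E.4 (Moment equations).** *We have $\partial_tq+\operatorname{div}(qu)=0$ and*
$$q\,(\partial_tu+\nabla_uu)=-\gamma qu-\omega q\nabla f-\operatorname{div}(q\Theta).$$

*Proof.* By Gaussian integration by parts, $\mathsf p_\theta$ has mean $-\omega\theta$. Thus, for a smooth function $\varphi$ and a smooth vector field $Z$ on $\mathcal M$,
$$\mathcal A\varphi=\langle\nabla\varphi,v\rangle,\qquad\mathcal A\langle Z,v\rangle=\langle\nabla_vZ,v\rangle-\langle Z,\gamma v+\omega\nabla f\rangle.\tag{16}$$
Taking expectations gives the continuity equation and
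$$\partial_t(qu)+\operatorname{div}\big(q(u\otimes u+\Theta)\big)=-\gamma qu-\omega q\nabla f.$$
Subtracting $u$ times the continuity equation proves the claim. ∎

**Lemma E.5 (Uniform start).** *Under Assumption 4.2, the uniform distribution $q_0$ satisfies $\mathrm{KL}(q_0\|\pi)\le2Ld/\alpha$.*

*Proof.* Let $\nu_a\propto e^{af}$, so that $\nu_{-1}=\pi$ and $\nu_0=q_0$. For $a\ge-1$,
$$\frac d{da}\mathrm{KL}(\nu_a\|\pi)=(1+a)\mathrm{Var}_{\nu_a}(f)\ge0.$$
The log-Sobolev inequality and integration by parts therefore give
$$\mathrm{KL}(q_0\|\pi)\le\mathrm{KL}(\nu_1\|\pi)\le\frac2\alpha\mathbb E_{\nu_1}|\nabla f|^2=-\frac2\alpha\mathbb E_{\nu_1}\Delta f\le\frac{2Ld}\alpha.\qquad∎$$
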